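# A Dichotomy for Approximate Inference in Troubleshooting Models with Any Number of Single-Path Faults

Claude

*Autonomous unpublished manuscript*

## Abstract

Troubleshooting models owe much of their tractability to the single fault assumption. We study what happens when it is dropped in models where each present cause produces one fault, which follows one path through an acyclic network of subsystems. Suppose that the evidence on each subsystem treats the incoming faults as gross substitutes. Then belief updating has a fully polynomial randomized approximation scheme, whatever the number of faults, the treewidth and the probability of the evidence. The condition is exact: admitting any other likelihood table, with repeated observations, makes approximation NP-hard even for a tree of subsystems. Using the recent scheme for perfect matchings, we also treat causes that break two subsystems at once, in flat models with log-concave count findings.

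## 1 INTRODUCTION

A large device may have many components out of order at the same time. For a single fault, [Nielsen et al., 2000] shows that the deterministic kernel of a troubleshooting model has an ROBDD of quadratic size, so that belief updating reduces to counting in this diagram. The bounds given there for $m$ faults are exponential in $m$, and a practical bound is left open. Behind this lies a broader question: for which kinds of evidence can the single fault assumption be abandoned at polynomial cost?

General results do not settle it. Approximate inference is NP-hard [Dagum and Luby, 1993], junction trees are exponential in the treewidth, and Quickscore is exponential in the number of positive findings [Heckerman, 1989].

We answer the question for models in which each fault follows a single path and each finding concerns one cause or the inputs of one subsystem. By an *approximation scheme* we mean a randomized algorithm which attains relative error $\varepsilon$ with probability at least $3/4$, in time polynomial in the input length and $1/\varepsilon$. All input numbers are rational.

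- If the likelihood at every subsystem is *substitutable*, the probability of the evidence and all posterior fault probabilities have approximation schemes (Theorem 2). This covers bounds on the number of faults, exact observations, and either outcome of a sensor that misses each fault independently with a fixed probability.
- Any table which is not substitutable makes approximation NP-hard, if it may be observed repeatedly and combined with log-concave count findings (Theorem 3).
- In flat models with log-concave count findings, causes may also break two subsystems at once (Theorem 4). With three the problem is NP-hard.

The algorithms build on work in approximate counting. [Jerrum et al., 2004] approximates the permanent by a Markov chain with reweighted defects. [Anari et al., 2019] and [Brändén and Huh, 2020] develop the polynomials we use. [OpenAI, 2026] gives a scheme for perfect matchings in general graphs. The present author also recalls, but could not consult, work in the same collection on common bases of two matroids or polymatroids, based on paired elements, single defects and quadratic signatures. Section 4 reconstructs that idea with full proofs for the weights needed here, and no priority is claimed for its method. The contributions of this paper are Theorems 2–4.

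Section 2 gives two examples, and Section 3 collects the background. Section 4 develops the counting procedure. Section 5 defines the models, and Section 6 applies the procedure to them. Section 7 completes the dichotomy, and Section 8 treats causes with two effects.

## 2 TWO EXAMPLES

**Example 1.** Take $m$ causes, all present, and $m$ subsystems. Cause $i$ breaks subsystem $j$ with probability $q_{ij}$. The probability that all subsystems are faulty is the permanent of $(q_{ij})$. Exact updating is therefore #P-hard [Valiant, 1979]. Unless FP = #P, no representation supporting efficient weighted counting, such as an ROBDD, can be built for these models in polynomial time. □

**Example 2.** A subsystem has two inputs, and a sensor reports that it is working. If the sensor overlooks each fault independently with probability $\beta\in(0,1)$, the likelihoods of the input patterns $00,01,10,11$ are
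$$(1,\beta,\beta,\beta^2).$$
If it overlooks a faulty subsystem with probability $\beta$, however many faults there are, they are
$$(1,\beta,\beta,\beta).$$
The two sensors are indistinguishable under the single fault assumption. Without it, they fall on opposite sides of the dichotomy. For the second sensor one fault makes another more plausible, since both can hide behind the same error. □

## 3 SUBSTITUTES AND LORENTZIAN POLYNOMIALS

For $f\in\mathbb N^k$ write $|f|=\sum_i f_i$ and $f!=\prod_i f_i!$. Let $\mathbf 1_i$ be the $i$'th unit vector. We add a formal coordinate by putting $f_0=-|f|$ and $\mathbf 1_0=0$.

**Definition 1.** A function $\ell:\mathbb N^k\to\mathbb R_{\ge0}$ is *substitutable* if, for all $f,f'$ and every $i\in\{0,\dots,k\}$ with $f_i>f'_i$, there is a $j\in\{0,\dots,k\}$ with $f_j<f'_j$ and
$$\ell(f)\,\ell(f')\le \ell(f-\mathbf 1_i+\mathbf 1_j)\,\ell(f'+\mathbf 1_i-\mathbf 1_j).$$
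A *table* is a function on $\{0,1\}^k$, extended by zero. A nonnegative sequence $\phi$ is *log-concave* if $\phi(a)\phi(b)\le\phi(a+1)\phi(b-1)$ whenever $a<b$.

Substitutability says that $\log\ell$ is M$^\natural$-concave [Murota, 2003]. For tables this is the gross substitutes condition of economics [Fujishige and Yang, 2003], and it can be read as a strong form of explaining away.

Constant functions and positive powers of substitutable functions are substitutable. So is $\ell(f)\phi(|f|)$ for substitutable $\ell$ and log-concave $\phi$, because an exchange either preserves the two totals or moves a unit from the larger to the smaller.

We need two standard facts.

- **(M1)** A function $\ell$ with finite nonempty support is substitutable if, for every positive vector $z$, the indicator of the maximizers of $\ell(f)z^f$ is substitutable [Murota, 2003, Theorem 6.30].
- **(M2)** The indicator of $X\subseteq\{0,1\}^k$ is substitutable if every edge of the convex hull of $X$ is parallel to some $\mathbf 1_i$ or $\mathbf 1_i-\mathbf 1_j$. This is Tomizawa's criterion [Fujishige, 2005, Section 17].

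A homogeneous polynomial of degree $d\ge2$ is *strictly Lorentzian* if all its coefficients are positive and every partial derivative of order $d-2$ has a nonsingular Hessian with exactly one positive eigenvalue. Limits of such polynomials are *Lorentzian*, as are constants and linear forms with nonnegative coefficients. The following facts are from [Brändén and Huh, 2020].

- **(L1)** The class is closed under products, nonnegative linear substitutions, derivatives in nonnegative directions, and taking the multiaffine part. It is also closed under *polarization*: if $x$ has degree at most $K$, replace $x^j$ by the $j$'th elementary symmetric polynomial in $K$ new variables, divided by $\binom Kj$.
- **(L2)** The Hessian $H$ of a Lorentzian quadratic has at most one positive eigenvalue. Hence $H(u,u)>0$ and $H(u,z)=0$ imply $H(z,z)\le0$.
- **(L3)** The support of a nonzero multiaffine Lorentzian polynomial is the set of bases of a matroid.
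- **(L4)** If $\ell$ is substitutable and vanishes for $|f|>d$, then the following polynomial is Lorentzian:
$$\sum_f \ell(f)\,\frac{x^f}{f!}\,\frac{y^{d-|f|}}{(d-|f|)!}.$$

## 4 CALCULATION OF TRANSVERSAL SUMS

Consider $n$ disjoint pairs $P_i=\{x_i,y_i\}$. Let $g$ assign weights to the $n$-element subsets $U$ of their union, such that $\sum_U g(U)\prod_{a\in U}a$ is Lorentzian. For a family $A$ of sets, $g(A)$ is its total weight and $E_A$ is the $g$-weighted average over $A$.

Let $\Omega_0$ be the class of *transversals*, the sets with one element from each pair. For $i\ne j$, let $\Omega_{ij}$ be the class of sets with no element of $P_i$, both elements of $P_j$, and one element of every other pair. Members of these classes are called *states*. Put $Z_0=g(\Omega_0)$ and $Z_{ij}=g(\Omega_{ij})$, and write $E_0$, $\mathrm{Var}_0$ and $E_{ij}$ accordingly. The task is to approximate $Z_0$.

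A nonzero $g$ is a limit of Lorentzian weights that are positive on all $n$-sets. To see this, add a small multiple of the sum of all variables to each variable and take the multiaffine part. The next two lemmas are continuous in $g$, so their proofs assume positivity.

### 4.1 Comparing averages

**Lemma 1.** For distinct indices, $Z_{ij}Z_{ji}\le Z_0^2$ and $Z_{ij}Z_{jk}\le Z_0Z_{ik}$. Consequently, if $Z_0>0$, the product of the ratios $Z_{ij}/Z_0$ around any directed cycle is at most 1.

*Proof.* Substitute $x_l=y_l=t_l$. For every index not named in the inequality, differentiate once in $t_l$ and put $t_l=0$. With two indices we obtain $Z_{ji}t_i^2+Z_0t_it_j+Z_{ij}t_j^2$, and (L2) gives the first claim. With three indices, one more derivative in $t_k$ gives a quadratic with Hessian
$$\begin{pmatrix}2Z_{ji}&Z_0&2Z_{jk}\\ Z_0&2Z_{ij}&2Z_{ik}\\ 2Z_{jk}&2Z_{ik}&0\end{pmatrix}.$$
It has exactly one positive eigenvalue. Its determinant $8(Z_0Z_{ik}Z_{jk}-Z_{ij}Z_{jk}^2-Z_{ji}Z_{ik}^2)$ is therefore nonnegative, which gives the second claim. The second inequality shortens any cycle to length two, where the first applies. □

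Choose positive *multipliers* $w_{ij}$. Let $\lambda=g$ on $\Omega_0$, $\lambda=w_{ij}g$ on $\Omega_{ij}$, and $\lambda=0$ elsewhere. For a function $F$ on the states define
$$\mathcal E(F)=\sum_{\{U,U'\}:\,|U\cap U'|=n-1}\min\{\lambda(U),\lambda(U')\}\,\bigl(F(U)-F(U')\bigr)^2 .$$

Fix a set $R$ of indices, whose pairs we call *exposed*, and fix $s\in R$. Let $T_0$ consist of one element from each exposed pair other than $P_s$. Let $a\neq b$ be exposed elements outside $T_0$. We use the following notation.

- $A$ is the family of states obtained from $T_0+a$ by adding one element of each unexposed pair. The family $B$ is obtained in the same way from $T_0+b$.
- For $k\notin R$, $D_k$ is the total weight of the sets obtained from $T_0+a+b$ by adding one element of each unexposed pair other than $P_k$.

**Lemma 2.** If $g(A),g(B)>0$, then
$$(E_AF-E_BF)^2\le\mathcal E(F)\left(\frac1{\lambda(A)}+\frac1{\lambda(B)}+\frac{2}{g(A)g(B)}\sum_{k\notin R}\frac{D_k}{w_{sk}}\right).$$

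*Proof.* Expose the remaining pairs in a fixed order. This gives a binary tree with root $T_0$, in which a node $T$ contains one element of each pair exposed so far, except $P_s$. Call the other exposed elements *free*. For free $c$, let $m_T(c)$ be the total weight of the extensions of $T+c$ by one element from each unexposed pair.

We assign numbers $h_T(c)$ to the free elements such that
$$\sum_c h_T(c)\,m_T(c)=0.\tag{1}$$
At the root, $h(a)=1/g(A)$, $h(b)=-1/g(B)$, and all other values are zero. When $P_k$ is exposed at $T$, both children inherit the old values. Put
$$u_T=m_{T+x_k}(y_k)=m_{T+y_k}(x_k),$$
$$J_T=\sum_c h_T(c)\,m_{T+x_k}(c)=-\sum_c h_T(c)\,m_{T+y_k}(c),$$
where the last equality follows from (1). The new values
$$h_{T+x_k}(y_k)=-J_T/u_T,\qquad h_{T+y_k}(x_k)=J_T/u_T$$
establish (1) at both children.

Next we bound these values. For an unexposed pair $P_l$ and distinct free $c,c'$, let $M^l_T(c,c')$ be the total weight of the extensions of $T+c+c'$ by one element from each unexposed pair other than $P_l$. Summing over ordered pairs, put
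$$Q^l_T=\sum_{c\ne c'}h_T(c)\,h_T(c')\,M^l_T(c,c').$$
When a pair $P_k\ne P_l$ is exposed, we have $Q^l_{T+x_k}+Q^l_{T+y_k}=Q^l_T$. Indeed, the terms with two old elements add up to $Q_T^l$. The terms with a new element concern the same sets $T+x_k+y_k+c$ in both children and have opposite signs. Hence, on the level where $P_l$ is about to be exposed,
$$\sum_TQ^l_T=Q^l_{T_0}=-\frac{2D_l}{g(A)g(B)}.$$

Take a node $T$ on that level. Differentiate the polynomial in the elements of $T$. For every unexposed $P_k\neq P_l$, apply $\partial_{x_k}+\partial_{y_k}$ and then put $x_k=y_k=0$. The result is a Lorentzian quadratic in the free elements and $x_l,y_l$. Let $H$ be its Hessian, and put
$$v=\mathbf 1_{x_l}+\mathbf 1_{y_l},\qquad z=h_T+\frac{J_T}{u_T}(\mathbf 1_{x_l}-\mathbf 1_{y_l}).$$
Then $H(v,v)=2u_T>0$, $H(v,z)=0$ and $H(z,z)=Q^l_T+2J_T^2/u_T$. By (L2), summation over the level gives
$$\sum_T\frac{J_T^2}{u_T}\le\frac{D_l}{g(A)g(B)}.\tag{2}$$

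At a leaf $T$ put $d(T,c)=h_T(c)g(T+c)$. For $k\notin R$, a state of $\Omega_{sk}$ containing $T_0$ has two representations $T+c$, and their values of $d$ cancel. Therefore
$$E_AF-E_BF=\sum_{T,c}d(T,c)F(T+c)=\sum_{T,c}d(T,c)\bigl(F(T+c)-F(T+c_T)\bigr),$$
where $c_T$ maximizes $\lambda(T+c)$ and the second equality uses (1). Two adjacent states determine $T$ as their intersection. So by Cauchy–Schwarz, the square of this sum is at most
$$\mathcal E(F)\sum_{T,c}\frac{d(T,c)^2}{\lambda(T+c)}.$$
In the last sum, $a$ and $b$ contribute $1/\lambda(A)$ and $1/\lambda(B)$. A pair $P_l$ with $l\notin R$ contributes $2/w_{sl}$ times the left side of (2). □

Assume $Z_0>0$. We call the multipliers *tuned* if $Z_0/4\le w_{ij}Z_{ij}\le4Z_0$ whenever $Z_{ij}>0$. The multiplier of a class of weight zero does not affect $\mathcal E$ and may be sent to infinity. For tuned multipliers we may thus replace every $1/w_{sk}$ in Lemma 2 by $4Z_{sk}/Z_0$.

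**Lemma 3.** For tuned multipliers,
$$Z_0\,\mathrm{Var}_0F\le8n^2\mathcal E(F),\qquad Z_0\,(E_{ij}F-E_0F)^2\le128n^2\mathcal E(F)\quad\text{if }Z_{ij}>0.$$

*Proof.* Let $\sigma$ fix one element in each of some, but not all, pairs. A superscript $\sigma$ denotes restriction to the sets meeting those pairs in exactly the fixed elements. The restricted weights are Lorentzian by (L1).

If $Z_0^\sigma>0$, there is an unfixed index $s$ with
$$Z^\sigma_{ks}Z_{sk}\le Z^\sigma_0Z_0\quad\text{for all unfixed }k\ne s.$$
Otherwise, following violations from $s$ to $k$ would lead to a cycle. The product of the violated inequalities around it contradicts Lemma 1, applied to $g$ and to $g^\sigma$.

Split the transversals of $g^\sigma$ into $A$ and $B$ according to their element of $P_s$. Lemma 2, with $R=\{s\}$ and $D_k=Z^\sigma_{ks}$, gives
$$\frac{g(A)g(B)}{Z_0^\sigma}(E_AF-E_BF)^2\le8n\,\mathcal E^\sigma(F).$$
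The left side is read as zero if a part has weight zero. Split recursively, starting with no pair fixed. By the law of total variance the left sides add up to $Z_0\mathrm{Var}_0F$. There are $n$ levels, and the restrictions on one level have disjoint sets of states. This proves the first inequality.

For the second, choose $b\in P_i$ and $t\in P_j$ such that the family $B$ of transversals containing both has weight at least $Z_0/4$. Apply Lemma 2 with $R=\{i,j\}$, $s=i$, $T_0=\{t\}$, and $a$ the partner of $t$. Then $A=\Omega_{ij}$ and $D_k\le Z_{kj}$. As $Z_{ik}Z_{kj}\le Z_0Z_{ij}$, we get
$$Z_0(E_{ij}F-E_BF)^2\le32n\,\mathcal E(F).$$
Moreover $(E_BF-E_0F)^2\le4\mathrm{Var}_0F$. These two bounds and the first inequality give the claim. □

### 4.2 The algorithm

Consider the following chain on the states of positive weight. With probability $1/2$ stay put. Otherwise propose to exchange a uniform element of $U$ for a uniform element outside $U$, and accept the result $U'$ with probability $\min\{1,\lambda(U')/\lambda(U)\}$. The transition matrix $\mathsf P$ is reversible with respect to $\pi\propto\lambda$, and its spectrum lies in $[0,1]$.

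**Lemma 4.** Suppose that the multipliers are tuned and the initial distribution is at most $c\pi$. After $t$ steps, the total variation distance to $\pi$ is at most $40n^3\sqrt{c/t}$.

*Proof.* Let $\mathcal D(F)=\langle F,(I-\mathsf P)F\rangle_\pi$. The total $\lambda$-weight is at most $4n^2Z_0$, so $\mathcal E(F)/Z_0\le8n^4\mathcal D(F)$.

Put $G=|F-E_0F|$. Then $\mathcal E(G)\le\mathcal E(F)$ and $E_0G\le\sqrt{\mathrm{Var}_0F}$. By Lemma 3, the average of $G$ over any class of positive weight is at most $(\sqrt8+\sqrt{128})\,n\sqrt{\mathcal E(F)/Z_0}$. Hence
$$\tfrac12E_\pi|F-E_\pi F|\le E_\pi G\le40n^3\sqrt{\mathcal D(F)}.$$
Take $F=\mathsf P^t\psi$, where $\psi$ is the initial density. The left side is then the total variation distance, and
$$\mathcal D(F)\le E_\pi\psi^2\max_{0\le x\le1}(1-x)x^{2t}\le c/t.\qquad\square$$

As in [Jerrum et al., 2004], the multipliers are learned while the weights change slowly. Suppose that the numerators and denominators of $g$ have at most $\tau$ bits. For $0<\varepsilon\le1/4$, put $W=\lceil8n^3/\varepsilon\rceil$ and $\rho=1+1/(10nW)$. Let $L$ be the least integer with $\rho^L\ge4^{n+\tau}$.

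**Algorithm 1.**

i) Give each element an independent uniform cost in $\{1,\dots,W\}$. Let $\omega(U)$ be the cost of $U$, and put $g_t(U)=g(U)\rho^{(t-L)\omega(U)}$ for $0\le t\le L$.

ii) In each class, find a cheapest state of positive weight, $U_0$ or $U_{ij}$, if there is one. If $\Omega_0$ has none, return 0. Use the multipliers $g_0(U_0)/g_0(U_{ij})$ at stage 0.

iii) For $t=0,\dots,L$, draw independent samples for stage $t$. Each is obtained by starting at $U_0$ and running the chains of stages $0,\dots,t$ in turn. To get the multipliers of the next stage, multiply $w_{ij}$ by the ratio of the sample frequency of $\Omega_0$ to that of $\Omega_{ij}$.

iv) Let $\nu_t$ be the distribution on $\Omega_0$ proportional to $g_t$. Use the sampled transversals to estimate the probability and the expectations in
$$Z_0=\frac{g_0(U_0)}{\nu_0(U_0)}\prod_{t<L}E_{\nu_t}\,\rho^{\omega(U)}.$$

**Theorem 1.** Given a procedure evaluating $g$ and one set of positive weight, $Z_0$ can be approximated to relative error $\varepsilon$, with probability at least $3/4$, using time and evaluations polynomial in $n$, $\tau$ and $1/\varepsilon$.

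*Proof.* The number $L$ is polynomially bounded, and each $g_t$ is Lorentzian by (L1).

By (L3), step (ii) is weighted matroid intersection with a partition matroid, which takes polynomial time [Schrijver, 2003]. To test a set $I$ for independence, start from the known basis and increase its intersection with $I$ by single exchanges for as long as possible.

By the isolation lemma [Mulmuley et al., 1987], a given class has several cheapest states with probability at most $2n/W$. So they are all unique except with probability $\varepsilon/4$. In that case the choice of $L$ ensures that each carries at least half of the $g_0$-weight of its class. Stage 0 is then tuned, and $U_0$ has stationary probability at least $1/(8n^2)$.

At a tuned stage, the probabilities of the classes of positive weight are within a factor 16 of uniform. Also $1\le g_{t+1}/g_t\le e^{0.1}$. Thus the stationary distribution of a tuned stage is at most 300 times that of a tuned successor. A Markov chain does not increase total variation distance, so the errors in Lemma 4 add over the stages. If stages $0,\dots,t$ are tuned, polynomially many steps therefore give samples of any prescribed inverse polynomial accuracy.

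By Hoeffding's inequality, polynomially many samples determine all class probabilities within 10%, and this tunes stage $t+1$. Each quantity estimated in step (iv) is at least $1/2$ and is the mean of a variable in $[0,2]$. It can likewise be estimated to relative error $\varepsilon/(4L+4)$. Allowing each estimate a sufficiently small failure probability, a union bound completes the proof. □

## 5 TROUBLESHOOTING WITH MANY FAULTS

**Definition 2.** A *path model* is a directed acyclic graph with a unique sink $S$. Its sources are the *causes* and its other nodes are the *subsystems*.

- The causes are present independently, cause $C$ with probability $p_C$.
- A present cause produces one fault, which travels to $S$.
- At each node other than $S$, each fault independently takes the outgoing arc $e$ with probability $q_e$.

Let $f_e$ be the number of faults on the arc $e$, and $N_v$ the number reaching the subsystem $v$. We say that $v$ is *faulty* if $N_v\ge1$.

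Evidence $\bar e$ consists of a likelihood $\ell_C$ on the two states of each cause, and a likelihood $\ell_v$ on the vector of incoming counts of each subsystem. Thus
$$P(\bar e)=E\Big[\prod_C\ell_C\prod_v\ell_v\Big].$$
A *count finding* is a factor $\phi(N_v)$ of $\ell_v$. The following count findings are log-concave:

- the *capacity* constraint $N_v\le m$, and the constraint $N_v=m$;
- the exact observations $N_v=0$ and $N_v\ge1$;
- the noisy-OR outcomes $\alpha\beta^{N_v}$ and $1-\alpha\beta^{N_v}$, for $\alpha,\beta\in[0,1]$;
- any likelihood on a subsystem of capacity one.

Suppose that the subsystems form a tree, the causes are attached to its leaves, and $S$ has capacity one. The admissible outcomes are then the satisfying configurations of the kernel of [Nielsen et al., 2000]. That paper counts each configuration once, which amounts to uniform $q$ and a rescaling of the $\ell_C$. Raising the capacity gives our version with several faults. Outside trees the models differ, since a shared subsystem in a path model passes each fault to just one successor.

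## 6 PATH MODELS AS POLYNOMIALS

Let $K$ be the number of causes. We take $\ell_v$ to vanish when $N_v>K$. Unless it is identically zero, it is given by a polynomial time evaluation procedure together with one point where it is positive. For explicit tables and count findings, such a point is found by inspection.

**Theorem 2.** For path models in which every $\ell_v$ is substitutable, $P(\bar e)$ has an approximation scheme. If $P(\bar e)>0$, so have $P(C\text{ present}\mid\bar e)$, $P(v\text{ faulty}\mid\bar e)$ and $P(N_v=j\mid\bar e)$.

*Proof.* Add a final node $\top$ and an arc of weight 1 from $S$ to $\top$. Let every cause $C$ emit exactly one token. Multiply the weights of its arcs by $p_C\ell_C(\text{present})$, and give it a new arc to $\top$ of weight $(1-p_C)\ell_C(\text{absent})$. We keep the name $q_e$ for the arc weights.

The tokens at a node are distributed multinomially over its outgoing arcs. Hence $P(\bar e)=\sum_f\Phi(f)$, where $f$ runs through the nonnegative integer flows sending one unit from each cause to $\top$, and
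$$\Phi(f)=\prod_{\text{subsystems }v}\ell_v(f)\,N_v!\ \prod_e\frac{q_e^{f_e}}{f_e!}.$$

Split each node $v\ne\top$ into an entrance and an exit, joined by an internal arc $o$. Let $I$ and $O$ be the sets of incoming and outgoing arcs of $v$. Put $K_o=K|O|$, and put $K_e=K$ for all other arcs. Every arc $e$ has a variable $x_e$ at its head and a variable $y_e$ at its tail. Attach polynomials as follows.

- The entrance of a subsystem:
$$\sum_{f\in\mathbb N^I,\ |f|\le K}\ell_v(f)\,\frac{x^f}{f!}\,\frac{y_o^{K_o-|f|}}{(K_o-|f|)!}.$$
- The entrance of a cause: $y_o^{K_o-1}/(K_o-1)!$.
- An exit:
$$\prod_{e\in O}\frac{(q_ex_o+y_e)^K}{K!}=\sum_{f\in\{0,\dots,K\}^O}\frac{|f|!\,q^f}{f!}\cdot\frac{x_o^{|f|}}{|f|!}\prod_{e\in O}\frac{y_e^{K-f_e}}{(K-f_e)!}.$$
- The node $\top$: $(\sum_ex_e)^K/K!$, where the sum is over its incoming arcs.

The first is Lorentzian by (L4), and the others are products of nonnegative linear forms. So the product $G$ of all these polynomials is Lorentzian. It has degree $n=\sum_eK_e$, and degree at most $K_e$ in each of $x_e$ and $y_e$.

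Each variable occurs in only one factor. Therefore the coefficient of $\prod_ex_e^{f_e}y_e^{K_e-f_e}$ in $G$ is
$$\frac{\Phi(f)}{\prod_ef_e!\,(K_e-f_e)!}$$
if $f$ is one of the flows above, extended to the internal arcs, and it is zero otherwise.

Polarize $x_e$ and $y_e$ into $K_e$ variables each, and form the pairs $\{x_{e,r},y_{e,r}\}$. There are $\prod_e\binom{K_e}{f_e}$ transversals having $f_e$ of the $x$-variables on each arc $e$. Each has the above coefficient divided by $\prod_e\binom{K_e}{f_e}^2$ as its weight. It follows that
$$Z_0=\frac{P(\bar e)}{\prod_eK_e!}.$$

The weight of any $n$-set is a product of one coefficient from each factor, divided by binomial coefficients, so it can be computed in polynomial time. One nonzero term from each factor gives a set of positive weight. Since $n$ is polynomial in the size of the model, Theorem 1 applies.

A posterior probability is a ratio of two such quantities. In the numerator we either put $\ell_C(\text{absent})=0$, or place a log-concave count finding on a new node inserted directly after $v$. □

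Arbitrary findings whose parents are $r$ Boolean cause or system variables in total can be added at a cost of a factor $2^r$. One sums over the states of these variables, each of which is admissible evidence.

**Example 3.** Let $K$ individuals follow a finite Markov chain independently. Each is detected with a fixed probability, and only the number detected in each state at each time is recorded. This is a collective graphical model [Sheldon and Dietterich, 2011]. Unrolling time gives a path model, and the likelihood $\binom Nj\alpha^j(1-\alpha)^{N-j}$ is log-concave in $N$. Theorem 2 approximates the posterior of every count in time polynomial in $K$, the horizon and the size of the chain. □

## 7 THE DICHOTOMY

Let $\Gamma$ be a finite set of tables. Let $\mathcal M(\Gamma)$ be the class of path models with the following evidence:

- findings on single causes, and log-concave count findings;
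- at each subsystem whose predecessors have capacity one, any number of repetitions of one table from $\Gamma$.

**Theorem 3.** If every table in $\Gamma$ is substitutable, belief updating in $\mathcal M(\Gamma)$ has an approximation scheme. Otherwise it is NP-hard to distinguish $P(C\text{ present}\mid\bar e)\ge0.9$ from $P(C\text{ present}\mid\bar e)\le0.1$, even when the subsystems form a tree. In that case there is no approximation scheme unless NP = RP.

The reduction turns a failure of exchange into a device that copies a bit. For unweighted constraints this idea appears in [Feder, 2001].

*Proof.* The first part follows from Theorem 2 and the closure properties after Definition 1.

Let $\ell\in\Gamma$ be a table on $k$ inputs which is not substitutable. By (M1) and (M2), there is a positive vector $z$ such that the convex hull of the maximizers of $\ell(f)z^f$ has an edge in a forbidden direction. Regard its endpoints as sets $A$ and $B$, named so that $|A\setminus B|\ge2$.

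A small perturbation of $\log z$ makes $A$ and $B$ the only maximizers. We can take $z$ rational: round all coordinates except one in $A\setminus B$, and solve the tie for that coordinate. There is then a constant $\gamma\in(0,1)$ such that every other input pattern has at most $\gamma$ times the maximal value.

*The formula.* Consider CNF formulas with a distinguished clause, where the other clauses are known to be satisfiable and each variable has two positive occurrences and one negative occurrence. Satisfiability is NP-hard for these. Given any formula, add $\neg t$ to every clause, for a new variable $t$, and let the unit clause $t$ be distinguished. Replace the occurrences of each variable by copies joined in a cycle of implications, and negate copies where necessary.

*The model.* A *switch* is a subsystem fed by $k$ leaves of capacity one. It carries $r$ repetitions of $\ell$, and its $i$'th leaf carries a finding with likelihood ratio $z_i^r$ in favor of a fault. Fix distinct $i,j\in A\setminus B$. Each variable is represented as follows.

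- If there is an $l\in B\setminus A$, use one switch. Its leaves $i,j$ represent the positive occurrences, and its leaf $l$ the negative one.
- If $B\subset A$, use two switches feeding a subsystem of capacity $|A|+|B|$. Leaves $i,j$ of the first represent the positive occurrences, and leaf $i$ of the second represents the negative one.

These parts all feed $S$. Every leaf has a private cause of prior $1/2$. Every clause is a cause which chooses uniformly among the leaves of its literals. Its prior is 1, except that the distinguished clause $C$ has prior $1-\eta$. Put
$$\delta=2^{-\#\text{leaves}}\prod_{\text{clauses }c}|c|^{-1},\qquad\eta=\delta/20,$$
and let $r$ be least with $\gamma^r\le\eta\delta/10$. The model has polynomial size.

*The posterior.* Call an outcome *good* if it respects the capacities and every switch shows the pattern $A$ or $B$. After a common scaling, good outcomes have likelihood 1 and all others have likelihood at most $\gamma^r$.

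In a good outcome, no variable has both a positive and a negative leaf faulty. So the clauses that are present can be satisfied simultaneously. Conversely, an assignment satisfying the present clauses gives a good outcome. Use the pattern $A$, or $(A,B)$, for a true variable, and $B$, or $(B,A)$, for a false one. Send each clause to a true literal, and complete the patterns with private causes. Given the state of $C$, this outcome has probability at least $\delta$.

If the formula is satisfiable, the presence of $C$ has weight at least $(1-\eta)\delta$, and its absence has weight at most $\eta$. If not, its presence has weight at most $\gamma^r$, and its absence has weight at least $\eta\delta$. The posterior is at least $0.9$ in the first case and at most $0.1$ in the second. □

The second table of Example 2 has $\ell(00)\ell(11)>\ell(01)\ell(10)$. It is not substitutable, so it lies on the hard side.

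## 8 CAUSES WITH TWO EFFECTS

A *double cause* sends one fault to each of two fixed, distinct subsystems. The number of faults is then no longer conserved, and the construction of Section 6 does not apply.

Call a model *flat* if it has one layer of subsystems between the causes and $S$, and no evidence on $S$. For such models we use the theorem of the preprint [OpenAI, 2026] that the number of perfect matchings of an arbitrary simple graph has an approximation scheme.

**Theorem 4.** Consider flat models with ordinary and double causes, whose evidence consists of log-concave count findings and findings on single causes. Then $P(\bar e)$ has an approximation scheme, and so have the posterior fault probabilities when $P(\bar e)>0$.

The proof applies a coupling of [Chen and Gu, 2024] to the counts rather than to the individual causes, which avoids any bound on the degrees. The passage from the coupling to a spectral gap follows the idea of spectral independence [Anari et al., 2020]. Running a chain on top of a counting procedure for matchings is also done in [Alimohammadi et al., 2021].

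*Proof.* Make a vertex of each subsystem in the layer, and an edge of each double cause. Make each ordinary cause a vertex which permits at most one selected edge, joined to its subsystems. Delete edges whose state is forced, shifting the counts accordingly. Up to a known factor, $P(\bar e)$ is
$$Z=\sum_{X\subseteq E}\ \prod_{e\in X}w_e\prod_v\phi_v(N_v),$$
where $w_e>0$, $N$ is the degree vector of $X$, and every $\phi_v$ is log-concave. Fixing a count or the state of a cause preserves this form, so it suffices to approximate $Z$. Let $\mu$ be the distribution given by its terms.

*A coupling.* First suppose that every $\phi_u$ is positive on $\mathbb Z$. Let $\mu'$ result from replacing $\phi_v(\cdot)$ by $\phi_v(\cdot+1)$. We claim that $\mu$ and $\mu'$ can be coupled so that
$$\|N'+\mathbf 1_v-N\|_1=1.$$
Use induction on the number of edges. If $v$ is isolated, then $\mu=\mu'$. Otherwise, $\mu'$ is $\mu$ reweighted by a nonincreasing function of $N_v$. So some edge $e=vu$ is no more probable under $\mu'$ than under $\mu$. Couple its states so that $e\in X'$ implies $e\in X$.

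If the states agree, delete $e$ and apply induction at $v$. If $e\in X\setminus X'$, the two remaining models agree at $v$ and differ by one shift at $u$. Induction at $u$, with the roles reversed, proves the claim.

For general log-concave $\phi_u$, use the positive log-concave sequences $\max_i\phi_u(i)\eta^{|\,\cdot\,-i|}$. Let $j,j'$ be possible values of $N_v$. At $v$, shift $\eta^{|\,\cdot\,-j|}$ step by step into $\eta^{|\,\cdot\,-j'|}$, compose the couplings, and let $\eta\to0$. This couples the conditional distributions given $N_v=j$ and $N_v=j'$ so that
$$\sum_{u\ne v}|N_u-N'_u|\le|j-j'|.\tag{3}$$
The same holds after any other counts have been fixed.

*A spectral gap.* Suppose that $k$ counts are unfixed. Consider the self-adjoint operator $F\mapsto\sum_vE[F\mid N_v]$ on functions of $N$ with mean zero. An eigenfunction with eigenvalue $\theta>0$ has the form $F=\sum_vF_v(N_v)$, where $F_v=E[F\mid N_v]/\theta$. Let $\Lambda>0$ be the largest Lipschitz constant of the $F_v$ on their possible values. By (3),
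$$\theta\,|F_v(j)-F_v(j')|\le2\Lambda|j-j'|.$$
Hence $\theta\le2$, which means that $\sum_v\mathrm{Var}\,E[F\mid N_v]\le2\,\mathrm{Var}\,F$ for every $F$. The law of total variance now gives
$$(k-2)\,\mathrm{Var}\,F\le\sum_vE\,\mathrm{Var}(F\mid N_v).$$
Induction on $k$, starting from the trivial case $k=2$, yields
$$\mathrm{Var}\,F\le\sum_{\{u,v\}}E\,\mathrm{Var}\bigl(F\mid N_t,\ t\ne u,v\bigr),$$
since each pair is counted $k-2$ times in the inductive step. Thus the chain which resamples a uniformly chosen pair of counts has spectral gap at least $1/\binom k2$. Its spectrum is nonnegative and every possible $N$ has probability at least $2^{-\mathrm{poly}}$, so it mixes in polynomial time.

*Running the chain.* The supports of the $\phi_v$ are intervals. A starting point is therefore found, or $Z=0$ is detected, by the polynomial algorithm for subgraphs with degree bounds [Schrijver, 2003].

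A step needs the weights of at most $(|E|+1)^2$ degree vectors. For a given $N$, use Tutte's construction. Replace $v$ by one vertex for each incident edge, together with $\deg v-N_v$ inner vertices adjacent to all of these. Each subgraph with degree vector $N$ then corresponds to $\prod_v(\deg v-N_v)!$ perfect matchings. The number of selected edges is fixed by $N$, so the weights can be scaled to integers. They are removed by the usual path-counting gadgets of size polynomial in their bit length.

The scheme for perfect matchings thus simulates each step to any inverse polynomial accuracy, and we can sample $N$. To estimate $Z$, fix the counts one at a time to their most frequent sampled values, estimating the conditional probability of each value. Finally, divide the estimated weight of the resulting vector by the product of these probabilities. □

If a cause may break three subsystems at once, the findings $N_v=1$ express exact cover by 3-sets. It is then NP-hard even to decide whether $P(\bar e)>0$.

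## 9 CONCLUSION

In path models, exact inference with many faults is #P-hard, but the number of faults is no obstacle to approximation. With substitutable evidence, the cost is polynomial in the size of the model. Any other table, when it can be repeated, makes approximation NP-hard. As Example 2 shows, the difference may rest on a modelling choice that is invisible under the single fault assumption.

The polynomials in the running times have high degree, and we have not implemented the algorithms. It remains open whether double causes can be combined with a hierarchy of subsystems.
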